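# The economic lot-sizing problem with inventory bounds in $\mathcal{O}(n\log n)$ time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Önal, van den Heuvel and Liu (2012) solve the $n$-period lot-sizing problem with setup costs, linear production and holding costs, and lower and upper inventory bounds in $\mathcal{O}(n^2)$ time. We give a deterministic $\mathcal{O}(n\log n)$ algorithm. The same bound holds with linear backlogging costs and fixed charges on stock and backlog. For piecewise linear concave production costs with $N$ pieces in total, it becomes $\mathcal{O}(N\log N)$. We also prove a matching $\Omega(n\log n)$ lower bound for algebraic computation trees, which holds even if the marginal costs are fixed in advance and only one period has a speculative motive.

## 1 Introduction and problem description

The economic lot-sizing problem with inventory bounds (ELSB) asks for a cheapest way to meet the demands of $n$ periods when each period has a setup cost, unit production and holding costs, and lower and upper limits on its stock. Without upper limits, $\mathcal{O}(n\log n)$ time suffices (Federgruen and Tzur, 1991; Wagelmans et al., 1992; Aggarwal and Park, 1993). With them, Love (1973) needed $\mathcal{O}(n^3)$ time. Quadratic algorithms are due to Toczylowski (1995), Wolsey (2006) and Önal et al. (2012), who repair an algorithm of Liu (2008). Atamtürk and Küçükyavuz (2008) reach $\mathcal{O}(n^2)$ with fixed charges on stock. Hwang and van den Heuvel (2012) reach it with backlogging and general concave costs, and obtain $\mathcal{O}(n)$ for fixed-charge costs without speculative motives.

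An $\mathcal{O}(n\log n)$ bound has been announced before. The algorithm of Gutiérrez et al. (2008) was shown to be incorrect by van den Heuvel et al. (2011). The report of Hwang and van den Heuvel (2010) announces the bound for fixed-charge costs, but the claim is absent from the abstract of the 2012 journal version and from Önal et al. (2012). We have not examined that report's algorithm and do not use it. As far as we know, $\mathcal{O}(n^2)$ is the best established bound in the literature.

We treat a model that contains the ELSB. Let $d_t\ge0$ be the demand, $y_t$ the production quantity and $I_t$ the inventory level in period $t$, and write $d_{1,t}=d_1+\dots+d_t$. A negative inventory level is a backlog. The problem is

$$
\begin{aligned}
\min\quad &\sum_{t=1}^n \bigl(P_t(y_t)+H_t(I_t)\bigr)\\
\text{s.t.}\quad & I_t=I_{t-1}+y_t-d_t &&\text{for } t=1,\dots,n,\\
& I_t^L\le I_t\le I_t^U,\quad y_t\ge0 &&\text{for } t=1,\dots,n,\\
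& I_0=I_n=0 .
\end{aligned}
$$

The bounds are arbitrary and may be infinite. We make two assumptions on the costs.

**(A1)** $P_t(0)=0$ and $P_t(y)=\min_{\lambda\in\Lambda_t}(K_\lambda+p_\lambda y)$ for $y>0$, where $\Lambda_t$ is a nonempty set of *lines* with $K_\lambda\ge0$. We put $N=\sum_t|\Lambda_t|$.

**(A2)** $H_t:\mathbb R\to\mathbb R$ is lower semicontinuous and is affine on each open interval determined by breakpoints $\beta_t^1\le\dots\le\beta_t^\kappa$. Here $\kappa$ is a constant, and $d_{1,t}+\beta_t^s$ is nondecreasing in $t$ for every $s$.

The ELSB has $N=n$ and $\kappa=0$. The single breakpoint $\beta^1_t=0$ covers linear backlogging costs and nonnegative fixed charges on stock and backlog. Any time-invariant breakpoints satisfy the monotonicity condition, so tiered storage tariffs with fixed tiers and time-varying rates are covered too. Arithmetic operations and comparisons take unit time.

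**Theorem 1.** *Under (A1) and (A2), an optimal plan can be found, or infeasibility detected, deterministically in $\mathcal{O}(N\log N)$ time. In particular, the ELSB can be solved in $\mathcal{O}(n\log n)$ time.*

Section 2 proves this theorem. Section 3 shows that algebraic computation trees cannot do better for the ELSB.

## 2 The $\mathcal{O}(n\log n)$ algorithm

### 2.1 Dynamic programming algorithm

Call $X_t=y_1+\dots+y_t$ the *level* in period $t$. After checking that $I_n=0$ is allowed, set $I_n^L=I_n^U=0$. Define $A_0=B_0=0$ and

$$
A_t=\max\Bigl\{0,\max_{i\le t}(d_{1,i}+I_i^L)\Bigr\},\qquad B_t=\min_{i\ge t}(d_{1,i}+I_i^U).
$$

The feasible plans are the nondecreasing sequences with $A_t\le X_t\le B_t$. Both bounds are nondecreasing, so a plan exists exactly when $A_t\le B_t$ for all $t$. We assume this, and we exclude the trivial case $d_{1,n}=0$.

Let $q=\kappa+2$. The *thresholds* $\theta_t^1\le\dots\le\theta_t^q$ of period $t$ are $A_t$, the projections of the numbers $d_{1,t}+\beta_t^s$ onto $[A_t,B_t]$, and $B_t$. Put $\theta_0^s=0$. Each $\theta_t^s$ is nondecreasing in $t$. The next lemma is a version of the extreme point property of Love (1973).

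**Lemma 1.** *Some optimal plan has the following property. For any two consecutive production periods $m<m'$, there is a $t$ with $m\le t<m'$ such that $X_t$ is a threshold of period $t$.*

*Proof.* The objective is lower semicontinuous on a compact set, so optimal plans exist. Choose one with the fewest production periods and, subject to that, the fewest violating pairs.

Suppose $(m,m')$ is a violating pair, and let $z=X_m=\dots=X_{m'-1}$. Take the largest open subinterval of $(X_{m-1},X_{m'})$ that contains $z$ and no threshold of the periods $m,\dots,m'-1$. Moving $z$ within its closure preserves feasibility. The cost is concave on the open interval and lower semicontinuous on the closure, so one endpoint is also optimal. At that endpoint either a production quantity vanishes, or the pair stops violating while all other pairs are unaffected. Both contradict our choice. $\square$

Let $\hat H_t(z)=H_t(z-d_{1,t})$ for $z\in[A_t,B_t]$ and $\hat H_t(z)=0$ otherwise. Put $S_m(z)=\sum_{t=1}^{m-1}\hat H_t(z)$.

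A *state* is a pair $(i,s)$ with $0\le i\le n$ and $1\le s\le q$, and its level is $\theta_i^s$. A *transition* consists of a state $(i,s)$ of level $u$, a line $\lambda\in\Lambda_m$, and a state $(j,s')$ of level $v$, such that

$$
i<m\le j,\qquad A_{m-1}\le u<v\le B_m. \tag{1}
$$

It represents producing $v-u$ in period $m$ and nothing else in periods $i+1,\dots,j$. By monotonicity of $A$ and $B$, all bounds in these periods are respected. Set $F(0,s)=0$ and

$$
F(j,s')=\min\bigl\{F(i,s)+S_m(u)-S_{i+1}(u)+K_\lambda+p_\lambda(v-u)+S_{j+1}(v)-S_m(v)\bigr\}, \tag{2}
$$

where the minimum is over the transitions into $(j,s')$. Empty minima equal $\infty$. A chain of transitions from period $0$ to period $n$ yields a feasible plan that costs no more than the chain. Conversely, the plan of Lemma 1 yields a chain of equal cost. Hence $F(n,1)$ is the optimal value.

The hard part of (2) is the condition $u<v$, which makes the best origin for a line depend on the destination. This dependence is the issue identified by Önal et al. (2012). We isolate it in two static problems. Both have as input a finite set $U\subset\mathbb R$ of *origins* with real values $f(u)$, a finite set $V\subset\mathbb R$ of *destinations*, and a set of lines with real coefficients $K_\lambda,c_\lambda$. Write

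$$
w(u,\lambda,v)=f(u)+K_\lambda+c_\lambda(v-u).
$$

* In the *deadline problem*, each line has a deadline $b_\lambda$. A triple $(u,\lambda,v)$ is *admissible* if $u<v<b_\lambda$.
* In the *release problem*, each line has a release $a_\lambda$. A triple is *admissible* if $a_\lambda<u<v$.

The task is to find, for every $v\in V$, an admissible triple minimizing $w(u,\lambda,v)$, if there is one. The size $\nu$ of an instance is its total number of origins, destinations and lines. We solve both problems in $\mathcal{O}(\nu\log\nu)$ time and return to (2) in Section 2.5.

### 2.2 The geometric tools

The *envelope* of a set of lines is their pointwise minimum. Its *pieces* are the lines that attain it on an interval of positive length, with one copy kept of identical lines. The *restriction* of an envelope to an interval of slopes is the minimum of the pieces whose slopes lie in that interval. In this subsection all sets have size $\mathcal{O}(\nu)$.

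We first collect standard facts. Part (a) uses path copying (see Driscoll et al., 1989), and part (c) is the bridge search of Overmars and van Leeuwen (1981).

**Lemma 2.**

*(a) If lines arrive one by one, the envelopes of all prefixes can be stored in $\mathcal{O}(\log\nu)$ amortized time per line. A stored envelope can be evaluated or restricted in $\mathcal{O}(\log\nu)$ time.*

*(b) A first-in first-out queue of lines supports insertion, deletion and evaluation of its envelope in $\mathcal{O}(\log\nu)$ amortized time.*

*(c) Let $\psi,\psi'$ be translates of nonempty stored envelopes, with every slope of $\psi'$ larger than every slope of $\psi$. Their unique crossing can be found in $\mathcal{O}(\log\nu)$ time.*

*(d) Suppose that $\mathcal{O}(\nu)$ queries are given, each asking for the leftmost minimizer of $f(u)-cu$ over an interval of origins, for some slope $c$. They can be answered in $\mathcal{O}(\nu\log\nu)$ total time.*

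*Proof.* (a) Keep the pieces in slope order at the leaves of a balanced tree. Each node stores its first and last piece, so the breakpoint between its two subtrees is available in constant time. Locate a new line by its slope and compare it with its neighbors. If it is a piece, insert it and delete the pieces it makes redundant. Each line is deleted at most once. Copying the modified paths preserves earlier versions. An evaluation is one search, and a restriction is two splits.

(b) Store the rear of the queue by (a) in order of arrival, and the front in reverse order. A deletion returns to the previous version of the front. When the front is empty, rebuild it from the rear. Each line is inserted at most twice.

(c) After subtracting a common linear function, we may assume that $\psi'$ is increasing and $\psi$ is decreasing. Search both trees for the crossing $z^*$, and let $z,z'$ be the breakpoints at the current nodes. If $\psi'(z')\ge\psi(z)$, then $z^*\le\max\{z,z'\}$. Otherwise $z^*\ge\min\{z,z'\}$. In either case we can descend in one tree. Once a leaf is reached, replace that function by its line and finish by binary search in the other tree.

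(d) Split the sorted origins in the middle, and grow a lower convex hull outward in each direction, in linear total time. A query that straddles the middle is answered by a binary search on each hull when that hull reaches the corresponding end of the query. Pass the other queries to the two halves. There are $\mathcal{O}(\log\nu)$ levels of recursion, and each query is answered once. $\square$

Both static problems use the following structure. Let $\tau_0,\dots,\tau_{k+1}\in[-\infty,\infty]$ with $\tau_0=\tau_{k+1}=-\infty$. For real $c$, call index $i$ *$c$-active* if $\tau_i<c$. For $i<i'$, the slopes $c$ for which $i$ and $i'$ are consecutive $c$-active indices form the interval

$$
R(i,i')=\Bigl\{c\in\mathbb R:\ \max\{\tau_i,\tau_{i'}\}<c\le\min_{i<l<i'}\tau_l\Bigr\}.
$$

We call $(i,i')$ a *gap* if $R(i,i')\neq\emptyset$. Two gaps *overlap* if they intersect as open real intervals.

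**Lemma 3.** *There are at most $2(k+2)$ gaps, and they can be listed with their slope intervals in $\mathcal{O}((k+1)\log\nu)$ time. Two different overlapping gaps have disjoint slope intervals, and the gap with the larger slopes is contained in the other.*

*Proof.* In a gap, $\tau_l>\max\{\tau_i,\tau_{i'}\}$ for $i<l<i'$. If $\tau_i\ge\tau_{i'}$, then $i'$ is the first index after $i$ with value at most $\tau_i$. Otherwise $i$ is the last index before $i'$ with value at most $\tau_{i'}$. Each index thus generates at most two candidates, which can be found and tested with a range-minimum tree. For a fixed $c$, different pairs of consecutive active indices do not overlap. Increasing $c$ only adds active indices, which proves the last statement. $\square$

We apply this first to the origins $u_0<\dots<u_k$, with $u_{k+1}=\infty$ and

$$
\tau_i=\max_{l<i}\frac{f(u_i)-f(u_l)}{u_i-u_l}\qquad(1\le i\le k). \tag{3}
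$$

One convex hull scan computes these values. An origin is $c$-active exactly when it has a strictly smaller value of $f(u)-cu$ than all earlier origins. Therefore,

$$
\text{the leftmost minimizer of } f(u)-cu \text{ over } u<v \text{ is the last } c\text{-active origin below } v. \tag{4}
$$

Suppose that a stored envelope $g_{i'}$ is given for each $i'=1,\dots,k+1$. For a gap $(i,i')$, let $\tilde g$ be the restriction of $g_{i'}$ to $R(i,i')$. The *arc* of the gap is the function $v\mapsto f(u_i)+\tilde g(v-u_i)$ with domain $u_i<v\le u_{i'}$. It is omitted if $\tilde g$ has no pieces.

**Lemma 4.** *Given the stored envelopes, a lowest arc at every destination, with the piece attaining its value, can be found in $\mathcal{O}((|U|+|V|)\log\nu)$ total time.*

*Proof.* We use a stack, as Galil and Giancarlo (1989) do for recursions with concave costs. Sweep from left to right and add each arc at its left end, longer arcs first in case of a tie. A destination at that same position is handled before these arcs. The stack describes the minimum of the arcs added so far, to the right of the sweep position. Each entry is an arc with an interval on which it is lowest, and the leftmost entry is on top. Entries passed by the sweep are removed. A destination is handled by evaluating the top entry, if any.

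Consider the addition of an arc $\psi$. By Lemma 3 and the order of addition, every earlier arc whose domain meets that of $\psi$ is defined on all of it and has smaller slopes. The difference between $\psi$ and any such arc is strictly increasing. Hence $\psi$ is lowest on an initial part of its domain, possibly empty.

To find this part, compute the crossing with the top entry by Lemma 2(c). If $\psi$ is defined and at least as low on that entry's whole interval, remove the entry and repeat. Otherwise shorten the entry as needed and stop. We also stop when the stack or the domain of $\psi$ is exhausted. Then push $\psi$ if its part is nonempty. Every crossing computation for $\psi$ except the last removes an entry, and each arc is pushed at most once. So there are $\mathcal{O}(|U|)$ crossing computations in total. $\square$

**Corollary 1.** *Given a stored envelope $g$, the values $\min_{u\in U,\,u<v}\{f(u)+g(v-u)\}$ and their minimizers can be found for all $v\in V$ in $\mathcal{O}((|U|+|V|)\log\nu)$ time.*

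*Proof.* Take $g_{i'}=g$ for all $i'$. No arc lies below the required minimum. Let an origin and a piece $\lambda$ attain the minimum at $v$. By (4), we may take the origin to be the last $c_\lambda$-active origin $u_i<v$. If $i'$ is the next $c_\lambda$-active index, the arc of $(i,i')$ is defined at $v$ and includes $\lambda$. $\square$

This running time depends only logarithmically on the number of pieces of $g$, so one large envelope can serve many small calls.

### 2.3 The deadline problem

A line can have many different best origins as the destination moves to the right. Its deadline interferes only with the last of them, which we treat separately.

**Proposition 1.** *The deadline problem can be solved in $\mathcal{O}(\nu\log\nu)$ time.*

*Proof.* We generate two families of candidates, all of them admissible.

First, let $g_{i'}$ be the envelope of the lines $z\mapsto K_\lambda+c_\lambda z$ with $b_\lambda>u_{i'}$. Store these envelopes by Lemma 2(a), inserting lines by decreasing deadline, and apply Lemma 4.

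Second, for each line $\lambda$, use Lemma 2(d) to find the leftmost minimizer $u_\lambda$ of $f(u)-c_\lambda u$ over $u<b_\lambda$, if there is such an origin. Form the segment $v\mapsto w(u_\lambda,\lambda,v)$ on $(u_\lambda,b_\lambda)$. Shrink it to a closed segment that covers the same destinations and has none as an endpoint. The lower envelope of $\nu$ line segments can be computed in $\mathcal{O}(\nu\log\nu)$ time (Hershberger, 1989). Evaluate this envelope at all destinations.

To see that an optimum is found, fix $v$ and choose an optimal triple with the smallest slope $c_\lambda$. By (4), we may assume that its origin is the last $c_\lambda$-active origin $u_i<v$. Let $i'$ be the next $c_\lambda$-active index, so that $v\le u_{i'}$ and $c_\lambda\in R(i,i')$.

If $b_\lambda\le u_{i'}$, then $u_i=u_\lambda$ by (4), and the triple belongs to the second family. Suppose that $b_\lambda>u_{i'}$. Every line defining $g_{i'}$ is admissible for $u_i$ and $v$. Thus $\lambda$ attains $g_{i'}(v-u_i)$, and it has the smallest slope among the lines that do so. It therefore coincides with the piece of $g_{i'}$ immediately to the right of $v-u_i$. This piece belongs to the arc of $(i,i')$. $\square$

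### 2.4 The release problem

With releases, different lines see different sets of earlier origins, so the values (3) no longer identify the best ones. Instead, we solve the problem at a small sample of destinations and define the gaps by the optimal slopes found there. Using sampled rows to restrict the remaining rows is familiar from matrix searching (Aggarwal et al., 1987). Here the sampled slopes need not be monotone, and Lemma 3 takes the place of monotonicity.

**Proposition 2.** *The release problem can be solved in $\mathcal{O}(\nu\log\nu)$ time.*

*Proof.* Sort destinations, origins and releases into one list, breaking ties in that order. A triple is then admissible exactly when its release precedes its origin and its origin precedes its destination. If $\nu<8$, use enumeration. Otherwise cut the list into blocks $1,\dots,k$ of at most $\lceil\sqrt\nu\rceil$ consecutive items, with $k\le\lceil\sqrt\nu\rceil$. By Lemma 2(a), store the envelope $g_i$ of the lines released in blocks before $i$, for every $i$.

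A *ray* is a function $v\mapsto w(u,\lambda,v)$ on $v>u$, where $a_\lambda<u$. We will record $\mathcal{O}(\nu)$ rays. Their minimum at all destinations can be found in $\mathcal{O}(\nu\log\nu)$ time by Lemma 2(a), inserting them by increasing origin.

Let $\ell\le i\le j$ be the blocks of the release, origin and destination of an admissible triple $(u,\lambda,v)$. In each of the four cases below, we generate only admissible candidates, and one of them is at least as good for $v$ as this triple.

*Case 1: $\ell=i=j$.* Solve each block recursively.

*Case 2: $\ell<i=j$.* For each block $i$, apply Corollary 1 to $g_i$ and the origins and destinations of that block. The total time is $\mathcal{O}(\nu\log\nu)$.

*Case 3: $\ell=i<j$.* For each line, use Lemma 2(d) to find the best origin that follows its release within the same block. Record the resulting ray.

*Case 4: $\ell<i<j$.* Let $z_j$ be the largest destination in block $j$, if there is one. For each $i$, apply Corollary 1 to $g_i$, the origins of block $i$, and the destinations $z_j$ with $j>i$. This takes $\mathcal{O}((\nu+k^2)\log\nu)=\mathcal{O}(\nu\log\nu)$ time. Minimizing over $i$ gives, for each $j$, a ray $W_j$ that is lowest at $z_j$ among the rays whose release and origin blocks satisfy $\ell<i<j$. Record $W_j$ and let $\tau_j$ be its slope. If $z_j$ or $W_j$ does not exist, put $\tau_j=\infty$. Set $\tau_0=\tau_{k+1}=-\infty$ and list the $\mathcal{O}(k)$ gaps of this sequence.

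Now consider our triple. If $c_\lambda\le\tau_j$, then $W_j(z_j)\le w(u,\lambda,z_j)$ and $v\le z_j$ imply $W_j(v)\le w(u,\lambda,v)$. If $c_\lambda>\tau_{j'}$ for some $i<j'<j$, then $W_{j'}(z_{j'})\le w(u,\lambda,z_{j'})$ and $v\ge z_{j'}$ imply $W_{j'}(v)\le w(u,\lambda,v)$. In both situations a recorded ray suffices.

We may therefore assume that $j$ is $c_\lambda$-active and that no index strictly between $i$ and $j$ is. Then there is a gap $(j_0,j)$ with

$$
j_0\le i<j,\qquad c_\lambda\in R(j_0,j).
$$

*Case 4a: $j_0\le\ell$.* Here $j$ is the first $c_\lambda$-active index after $\ell$, so it is determined by $\lambda$ alone. Tabulate the $\mathcal{O}(k^2)$ values $\min_{\ell<j'\le j}\tau_{j'}$, and find this index for each line by binary search. By Lemma 2(d), find the best origin for that line after its release and before block $j$. Record the resulting ray.

*Case 4b: $\ell<j_0$.* Here $\lambda$ is one of the lines defining $g_{j_0}$. We may replace $u$ by the leftmost minimizer of $f(u)-c_\lambda u$ in block $i$. For each gap with $1\le j_0<j\le k$, let $U(j_0,j)$ consist of the origins in blocks $j_0,\dots,j-1$ that are the leftmost minimizer of $f(u)-cu$ in their own block for some $c\in R(j_0,j)$. Apply Corollary 1 to $g_{j_0}$, the origins $U(j_0,j)$ and the destinations of block $j$. Since $u\in U(j_0,j)$, this covers our triple.

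We must bound the total size of these calls. There are $\mathcal{O}(k)$ gaps, so the calls have $\mathcal{O}(k\sqrt\nu)=\mathcal{O}(\nu)$ destinations in total. To count origins, fix a block $i$. Its lower convex hull divides the slope axis into $\mathcal{O}(\sqrt\nu)$ disjoint intervals, one for each origin that is a leftmost minimizer for some slope. The gaps with $j_0\le i<j$ overlap pairwise, so their $\mathcal{O}(k)$ slope intervals are disjoint by Lemma 3. Two families of disjoint intervals have at most as many intersecting pairs as they have members together, and merging the sorted families lists these pairs. Hence block $i$ contributes $\mathcal{O}(\sqrt\nu)$ origins over all calls. Summing over the blocks gives $\mathcal{O}(\nu)$ origins, so Case 4b takes $\mathcal{O}(\nu\log\nu)$ time.

Thus the work outside the recursive calls is $\mathcal{O}(\nu\log\nu)$. A recursive call uses only the items of its own block. Since $\lceil\sqrt\nu\rceil\le\nu^{2/3}$ for $\nu\ge8$, the instances at depth $h$ have size at most $\nu^{(2/3)^h}$, and their sizes sum to at most $\nu$. The total time is $\sum_{h\ge0}\mathcal{O}((2/3)^h\nu\log\nu)=\mathcal{O}(\nu\log\nu)$. $\square$

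### 2.5 Implementation of the recursion

We now divide the levels into zones. For transitions between different zones, the condition $u<v$ will hold automatically. The transitions within a zone will form release and deadline problems.

**Phases and zones.** Put $\theta_m^0=A_{m-1}$ for $m\ge1$. For each $\sigma=0,\dots,q-1$, partition the periods $1,\dots,n$ from left to right into *phases*. A phase starting in period $m_0$ has *pivot* $\pi=\theta_{m_0}^{\sigma+1}$ and consists of all $m\ge m_0$ with $\theta_m^\sigma\le\pi$. For these periods write $\pi_m^\sigma=\pi$. Let $\pi^-$ and $\pi^+$ be the pivots of the previous and next phases, or $-\infty$ and $\infty$ if these do not exist. Every period $m$ of the phase satisfies

$$
\pi^-<\theta_m^\sigma\le\pi\le\theta_m^{\sigma+1}\le\pi^+. \tag{5}
$$

The *marks* of period $m$ are the $2q+1$ numbers $\theta_m^0\le\pi_m^0\le\theta_m^1\le\dots\le\pi_m^{q-1}\le\theta_m^q$. Each is nondecreasing in $m$. Counting with multiplicity, let

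$$
\rho_m(z)=\#\{\text{marks}<z\}+\#\{\text{marks}\le z\}.
$$

This function is nondecreasing in $z$ and nonincreasing in $m$. Moreover, $A_{m-1}\le z\le B_m$ holds exactly when $1\le\rho_m(z)\le4q+1$.

*Zone $r$* of period $m$ is the set $\{z:\rho_m(z)=r\}$. It is empty, a single mark, or a maximal open interval without marks. Hence $\hat H_m$ agrees on it with an affine function, which we take to be zero for an empty zone. Let $\alpha_m^r+\eta_m^rz$ be the sum of the affine functions for zone $r$ over periods $1,\dots,m-1$.

For fixed $z$ and $r$, the periods $m$ with $\rho_m(z)=r$ are consecutive. On these periods, therefore,

$$
S_m(z)=\alpha_m^r+\eta_m^rz+\xi^r(z), \tag{6}
$$

where $\xi^r(z)$ does not depend on $m$. Put $\xi^r(z)=0$ if there are no such periods. For a given $z$, binary search finds these $\mathcal{O}(1)$ ranges of periods. Going through them chronologically yields all $\xi^r(z)$, and then any $S_m(z)$ in constant time. So in $\mathcal{O}(n\log n)$ time we can compute, for all states and all $r$,

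$$
e^r(i,s)=S_{i+1}(\theta_i^s)-\xi^r(\theta_i^s).
$$

For $\lambda\in\Lambda_m$, put $c_\lambda^r=p_\lambda-\eta_m^r$. Consider a transition with $r=\rho_m(u)$ and $r'=\rho_m(v)$, so that $1\le r\le r'\le4q+1$. By (6), its term in (2) equals

$$
\bigl[F(i,s)-e^r(i,s)-c_\lambda^ru\bigr]+\bigl[K_\lambda+\alpha_m^r-\alpha_m^{r'}+c_\lambda^{r'}v\bigr]+e^{r'}(j,s'). \tag{7}
$$

Candidates of infinite value are discarded throughout.

**Transitions between zones.** If $1\le r<r'\le4q+1$, all conditions on the levels in (1) hold automatically. For $\lambda\in\Lambda_m$, define

$$
G^r(\lambda)=\min\bigl\{F(i,s)-e^r(i,s)-c_\lambda^r\theta_i^s:\ i<m,\ \rho_m(\theta_i^s)=r\bigr\}. \tag{8}
$$

For given $r<r'$, the best transition into a state $(j,s')$ of level $v$ has value

$$
e^{r'}(j,s')+\min\bigl\{G^r(\lambda)+K_\lambda+\alpha_m^r-\alpha_m^{r'}+c_\lambda^{r'}v:\ m\le j,\ \rho_m(v)=r',\ \lambda\in\Lambda_m\bigr\}. \tag{9}
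$$

Fix $s$ and $r$. The indices $i$ in (8) are those with

$$
\#\{i':\rho_m(\theta_{i'}^s)<r\}\ \le\ i\ <\ \min\bigl\{m,\ \#\{i':\rho_m(\theta_{i'}^s)\le r\}\bigr\},
$$

where $i'$ ranges over $0,\dots,n$. Both limits are nondecreasing in $m$ and can be found by binary search. Thus (8) amounts to evaluating $q$ queues of lines at $c_\lambda^r$.

Similarly, for fixed $s'$, $r$ and $r'$, the periods $m$ in (9) are those with

$$
\#\{m':\rho_{m'}(\theta_j^{s'})>r'\}\ <\ m\ \le\ \min\bigl\{j,\ \#\{m':\rho_{m'}(\theta_j^{s'})\ge r'\}\bigr\},
$$

where $m'$ ranges over $1,\dots,n$. Both limits are nondecreasing in $j$, so (9) evaluates a queue of lines at $v$. There are $\mathcal{O}(1)$ queues, each with $\mathcal{O}(N)$ operations. By Lemma 2(b), they take $\mathcal{O}(N\log N)$ time in total.

**Transitions within a zone.** Suppose that $r=r'$. Since $u<v$, the zone is an open interval. For some $\sigma$, it is either $(\theta_m^\sigma,\pi_m^\sigma)$ with $r=4\sigma+2$, or $(\pi_m^\sigma,\theta_m^{\sigma+1})$ with $r=4\sigma+4$. Expression (7) becomes

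$$
w(u,\lambda,v)+e^r(j,s'),\qquad\text{where } f(u)=F(i,s)-e^r(i,s)\text{ and } c_\lambda=c_\lambda^r. \tag{10}
$$

Among origins of equal level we keep the one with the smallest $f$. Destinations of equal level share their minimum of $w$.

Fix $\sigma$. Call a state $(i,s)$ *high* if $s>\sigma$ and *low* otherwise. Suppose its level $z$ lies in $(\theta_m^\sigma,\theta_m^{\sigma+1})$. If it is high, then $\theta_i^{\sigma+1}\le z<\theta_m^{\sigma+1}$, so $i<m$. If it is low, then $\theta_i^\sigma\ge z>\theta_m^\sigma$, so $i>m$. For the transitions considered here, the condition $i<m\le j$ therefore says exactly that the origin is high and the destination is low.

Now fix a phase $m_0,\dots,m_1$ with pivot $\pi$, and take the lines of all its periods.

*The zones below the pivot form a release problem.* The origins are the high states with level in $(\pi^-,\pi)$, and the destinations are the low states with level in that interval. A line of period $m$ has release $a_\lambda=\theta_m^\sigma$. By (5), the admissible triples are exactly the transitions within the zones $(\theta_m^\sigma,\pi)$ of this phase. Every origin satisfies $\theta_i^{\sigma+1}\le u<\pi=\theta_{m_0}^{\sigma+1}$, so $i<m_0$. Every admissible triple has $j>m\ge m_0$. We can thus solve this instance just before period $m_0$: its input is known, and none of its output has been needed yet.

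*The zones above the pivot form a deadline problem.* The origins are the high states with $i\le m_1$ and level in $(\pi,\pi^+)$, and the destinations are the low states with level in that interval. A line of period $m$ has deadline $b_\lambda=\theta_m^{\sigma+1}$. The admissible triples are exactly the transitions within the zones $(\pi,\theta_m^{\sigma+1})$ of this phase. Every destination satisfies $\theta_j^\sigma\ge v>\pi\ge\theta_{m_1}^\sigma$, so $j>m_1$. We can thus solve this instance just after period $m_1$.

Algorithm 1 puts the steps in order. To *update* a value means to replace it by a candidate if the candidate is smaller.

**Algorithm 1** The $\mathcal{O}(N\log N)$ algorithm

```
1: Compute the thresholds, the phases and the values α, η, e
2: Set F(0,s) := 0 and F(t,s) := ∞ for all s and all t ≥ 1
3: for t = 1 to n do
4:     Solve the release problem of each phase starting in t; update F by (10)
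5:     Compute G^r(λ) by (8) for all r and all lines λ of period t
6:     Update F(t,s') by (9) for all s' and all 1 ≤ r < r' ≤ 4q+1
7:     Solve the deadline problem of each phase ending in t; update F by (10)
8: end for
9: Recover a plan by tracing the minimizing transitions back from (n,1)
```

*Proof of Theorem 1.* We show by induction that $F(t,\cdot)$ satisfies (2) after line 6 of iteration $t$. Lines 4–6 rely only on values of $F$ from periods before $t$, which are final. Every transition between zones into period $t$ is considered in line 6. Every transition within a zone into period $t$ belongs to the release problem of a phase that started before $t$, or to the deadline problem of a phase that ended before $t$. These instances have already been solved, using final values for their origins. All candidates are values of transitions, so the claim follows.

For fixed $\sigma$, the intervals between consecutive pivots are disjoint. Each state and each line therefore occurs in at most one release problem and one deadline problem for that $\sigma$. The instances have total size $\mathcal{O}(N)$ and can be assembled by sorting. By Propositions 1 and 2, lines 4 and 7 take $\mathcal{O}(N\log N)$ time overall. The preprocessing and the queues meet the same bound. $\square$

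## 3 The $\Omega(n\log n)$ lower bound

In the ELSB with unit production costs $p_t$ and unit holding costs $h_t$, the marginal cost of period $t$ is $c_t=p_t+\sum_{i=t}^nh_i$. Period $t$ has a *speculative motive* if $c_t<c_{t+1}$. The linear-time algorithm of Hwang and van den Heuvel (2012) assumes that no period has one. We show that a single exception rules out linear time, even when there are no marginal costs to sort.

We use the theorem of Ben-Or (1983): an algebraic computation tree that decides membership in a subset of $\mathbb R^k$ with $C$ connected components has depth $\Omega(\log C)-\mathcal{O}(k)$. Such trees perform arithmetic operations and sign tests on real inputs, so the model includes Algorithm 1.

**Theorem 2.** *Every algebraic computation tree that computes the optimal value of the $n$-period ELSB has depth $\Omega(n\log n)$. This holds even if all holding costs and lower inventory bounds are zero, and the marginal costs are integers that depend only on $n$ and satisfy $c_t\ge c_{t+1}$ for all but one $t$.*

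*Proof.* Let $n=3k$ with $k\ge2$. Other horizons are handled by appending periods with zero demand and zero costs. Put

$$
M=2(k+1)^2,\qquad D=(k+1)M,\qquad \gamma(z)=2(k+1)z-z^2\le(k+1)^2.
$$

Given $z\in[1,k]^k$, let $x_j=jM+z_j$ and $\gamma_j=\gamma(z_j)$ for $j\le k$, and let $x_{k+1}=D$ and $\gamma_{k+1}=0$. There is no demand before period $2k$, and $d_{1,2k+j-1}=x_j$ for $j=1,\dots,k+1$. Table 1 gives the remaining data. All costs are nonnegative, and only period $k$ has a speculative motive.

| period | setup cost | unit cost | upper inventory bound |
|---|---|---|---|
| $i$, for $1\le i\le k$ | $iM$ | $0$ | $iM$ |
| $k+l$, for $1\le l\le k$ | $l^2$ | $1+2(k+1-l)$ | $D$ |
| $2k+j$, for $1\le j\le k$ | $D-x_j-\gamma_j$ | $0$ | $D$ |

Table 1: The instances used in the lower bound

The cheapest way to produce $y>0$ units in the middle $k$ periods uses one setup and costs $y+g(y)$, where

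$$
g(y)=\min_{1\le l\le k}\bigl\{l^2+2(k+1-l)y\bigr\}=\gamma(y)+\min_{1\le l\le k}(y-l)^2.
$$

The function $g$ is increasing, and $g(y)\ge2y$ for $y>0$. We claim that the optimal value is

$$
D+\min_{1\le j,l\le k}(z_j-l)^2, \tag{11}
$$

which is at most $D+1/4$. Producing $jM$ in period $j$, $z_j$ in period $k+l$ and $D-x_j$ in period $2k+j$ is feasible and costs $D+(z_j-l)^2$. So (11) is attained.

Conversely, take any feasible plan. Let $i$ be its last production period among the first $k$, with $i=0$ if there is none. Let $2k+j$ be its first production period among the last $k$, with $j=k+1$ if there is none. Put $\Delta=x_j-iM$. The first and last $k$ periods together cost at least $D-\Delta-\gamma_j$. The first $k$ periods produce at most $iM$, so the middle periods produce at least $\Delta$.

* If $i=j$, then $\Delta=z_j$, and the cost is at least $D+g(z_j)-\gamma_j=D+\min_l(z_j-l)^2$.
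* If $i<j$, then $\Delta\ge M$, and the cost is at least $D+2M-(k+1)^2>D+1$.
* If $i>j$, then $\Delta\le k-M$, and the cost is at least $D+M-k-(k+1)^2>D+1$.

This proves (11). The optimal value thus exceeds $D$ exactly when no $z_j$ is an integer. The set of such $z\in[1,k]^k$ has $(k-1)^k$ connected components. Testing $z\in[1,k]^k$, building the instance and comparing its value with $D$ take $\mathcal{O}(k)$ operations. Ben-Or's theorem now gives depth $\Omega(k\log k)$. $\square$

Theorems 1 and 2 show that the ELSB has complexity $\Theta(n\log n)$ in the algebraic computation tree model. The lower bound does not apply to algorithms that use rounding or the binary representation of the data. The upper bound does not cover arbitrary concave cost functions, for which the $\mathcal{O}(n^2)$ algorithm of Hwang and van den Heuvel (2012) remains the fastest that we know of.

## References

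Aggarwal, A., Klawe, M. M., Moran, S., Shor, P., Wilber, R., 1987. Geometric applications of a matrix-searching algorithm. Algorithmica 2, 195–208.

Aggarwal, A., Park, J. K., 1993. Improved algorithms for economic lot size problems. Operations Research 41, 549–571.

Atamtürk, A., Küçükyavuz, S., 2008. An $O(n^2)$ algorithm for lot sizing with inventory bounds and fixed costs. Operations Research Letters 36, 297–299.

Ben-Or, M., 1983. Lower bounds for algebraic computation trees. In: Proceedings of the 15th Annual ACM Symposium on Theory of Computing. pp. 80–86.

Driscoll, J. R., Sarnak, N., Sleator, D. D., Tarjan, R. E., 1989. Making data structures persistent. Journal of Computer and System Sciences 38, 86–124.

Federgruen, A., Tzur, M., 1991. A simple forward algorithm to solve general dynamic lot sizing models with $n$ periods in $O(n\log n)$ or $O(n)$ time. Management Science 37, 909–925.

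Galil, Z., Giancarlo, R., 1989. Speeding up dynamic programming with applications to molecular biology. Theoretical Computer Science 64, 107–118.

Gutiérrez, J., Sedeño-Noda, A., Colebrook, M., Sicilia, J., 2008. An efficient approach for solving the lot-sizing problem with time-varying storage capacities. European Journal of Operational Research 189, 682–693.

Hershberger, J., 1989. Finding the upper envelope of $n$ line segments in $O(n\log n)$ time. Information Processing Letters 33, 169–174.

Hwang, H.-C., van den Heuvel, W., 2010. Improved algorithms for a lot-sizing problem with inventory bounds and backlogging. Econometric Institute Report EI 2010-17.

Hwang, H.-C., van den Heuvel, W., 2012. Improved algorithms for a lot-sizing problem with inventory bounds and backlogging. Naval Research Logistics 59, 244–253.

Liu, T., 2008. Economic lot sizing problem with inventory bounds. European Journal of Operational Research 185, 204–215.

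Love, S. F., 1973. Bounded production and inventory models with piecewise concave costs. Management Science 20, 313–318.

Önal, M., van den Heuvel, W., Liu, T., 2012. A note on "The economic lot sizing problem with inventory bounds". Econometric Institute Report 2012-04.

Overmars, M. H., van Leeuwen, J., 1981. Maintenance of configurations in the plane. Journal of Computer and System Sciences 23, 166–204.

Toczylowski, E., 1995. An $O(T^2)$ algorithm for the lot-sizing problem with limited inventory levels. In: INRIA/IEEE Symposium on Emerging Technologies and Factory Automation. Vol. 3. pp. 77–85.

van den Heuvel, W., Gutiérrez, J. M., Hwang, H.-C., 2011. Note on "An efficient approach for solving the lot-sizing problem with time-varying storage capacities". European Journal of Operational Research 213, 455–457.

Wagelmans, A. P. M., van Hoesel, C. P. M., Kolen, A., 1992. Economic lot sizing: an $O(n\log n)$ algorithm that runs in linear time in the Wagner-Whitin case. Operations Research 40, S145–S156.

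Wolsey, L. A., 2006. Lot-sizing with production and delivery time windows. Mathematical Programming 107, 471–489.
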